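# A short proof of mean square tracking for leader-follower multi-agent systems under noisy measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Feng designed a distributed controller and velocity estimator with which first-order followers track an active leader in mean square from noisy relative positions. The leader's velocity is assumed to be a known stochastic approximation gain times a nominal velocity with known derivative. The leader must be globally reachable, the follower digraph must be fixed or switch among finitely many balanced digraphs, and the feedback gain must exceed a threshold. We prove both cases by one short argument. A linear combination of the position and estimation errors obeys an equation that does not contain the graph. A sum of two squares then decays along the noise-free motion, and the Itô isometry accounts for the noise. The proof covers every gain admitted by the original analysis.

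**Keywords:** multi-agent systems, leader-follower, distributed estimation, measurement noise, mean square convergence.

## 1 Introduction

Following a moving leader is a basic task in the cooperative control of multi-agent systems. When only relative positions are available, each follower has to estimate the leader's velocity while it tracks the leader's position. Hong, Hu and Gao (2006) solved this problem for exact measurements and undirected switching topologies. For noisy measurements, Huang and Manton (2009) and Li and Zhang (2009) obtained mean square consensus by means of decreasing gains.

Hu and Feng (2010) combined the two ideas through a decomposition of the leader's velocity. They established mean square tracking of a globally reachable leader, with a sufficiently large gain, for a fixed digraph and for switching balanced digraphs. Shang (2009) treated a closely related protocol with two gain functions. Both proofs use the quadratic form of Hong, Hu and Gao (2006), and both test its derivative with a Schur complement. They then apply Itô's formula, remove the stochastic integral by stopping times and Fatou's lemma, and invoke a comparison theorem. For other noisy consensus protocols, Cheng et al. (2015) and Zong, Li and Zhang (2016) work instead with variation of constants and the Itô isometry. They obtain the required decay from the Jordan form of a fixed graph matrix, which does not carry over directly to switching graphs.

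In this paper we prove both theorems of Hu and Feng from one elementary identity. The controller and the estimator are driven by the same measurement, so a linear combination of their errors eliminates it. In the resulting coordinates, the coupling between the two errors contributes only a difference of squares to the derivative of the energy, and the gain condition can be read off. No Schur complement, Jordan form, stopping time or comparison theorem is needed. The required graph lemma is also proved in a few lines.

Several ingredients are borrowed. We treat the noise by the standard method used by Cheng et al. and by Zong et al. The change of variables is a version of the sliding variable of Slotine and Li (1987), and the cancellation of cross terms is familiar from backstepping (Krstić, Kanellakopoulos and Kokotović, 1995). The contribution here is the choice of coordinates for this closed loop and the shorter proof that results.

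Section 2 gives the preliminaries and the tracking problem. Section 3 recalls the control scheme and proves the two theorems. Section 4 contains two examples, and Section 5 concludes.

We write $I$ for an identity matrix, $\mathbf 1$ for the all-ones vector, $col(\cdot)$ for concatenation, $E$ for expectation, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Symmetric matrices are ordered in the semidefinite sense, and $\lambda_{\min}$, $\lambda_{\max}$ denote their extreme eigenvalues. For positive definite $P$ we put $|\xi|_P^2=\xi^TP\xi$.

## 2 Problem formulation

### 2.1 Preliminaries

The topology is a digraph $\mathcal G$ on the leader $0$ and the followers $1,\dots,n$. It is specified by weights $a_{ij}\ge 0$ for $1\le i\le n$ and $0\le j\le n$, with $a_{ii}=0$. The pair $(i,j)$ is an arc if $a_{ij}>0$, which means that follower $i$ measures its position relative to agent $j$. Hu and Feng take weights in $\{0,1\}$.

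Vertex $0$ is **globally reachable** if a directed path leads to it from every follower. The follower subgraph $\mathcal G^f$ is **balanced** if $\sum_{j=1}^n a_{ij}=\sum_{j=1}^n a_{ji}$ for every follower $i$. The matrix $H$ of $\mathcal G$ is the Laplacian of $\mathcal G^f$ plus $diag\{a_{10},\dots,a_{n0}\}$. Equivalently,

$$
(H\zeta)_i=\sum_{j=0}^n a_{ij}(\zeta_i-\zeta_j),\qquad \zeta\in\mathbf C^n,\quad \zeta_0:=0. \tag{1}
$$

The following lemma is known (Hu and Hong, 2007). We prove it by the classical maximal-entry argument (Taussky, 1949) and the mirror graph of Olfati-Saber and Murray (2004).

**Lemma 1.** *Let vertex $0$ be globally reachable in $\mathcal G$.*

1. *Every eigenvalue of $H$ has positive real part.*
2. *If $\mathcal G^f$ is balanced, then $H+H^T$ is positive definite.*

*Proof.* Let $H\zeta=\nu\zeta$ with $\max_j|\zeta_j|=1$. Since $\zeta_0=0$, a path from a vertex with $|\zeta_j|=1$ to vertex $0$ contains an arc $(i,l)$ with $|\zeta_i|=1>|\zeta_l|$. Rescale $\zeta$ so that $\zeta_i=1$. Then (1) gives

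$$
\operatorname{Re}\nu=\sum_{j=0}^n a_{ij}(1-\operatorname{Re}\zeta_j)\ge a_{il}(1-|\zeta_l|)>0 .
$$

If $\mathcal G^f$ is balanced, then $H+H^T$ has the form (1), with weights $a_{ij}+a_{ji}$ between followers and $2a_{i0}$ towards the leader. Vertex $0$ is still globally reachable for these weights, so part 1 applies to the symmetric matrix $H+H^T$. ∎

We also use two textbook facts.

**(F1)** *Lyapunov's theorem* (Horn and Johnson, 1991, Section 2.2). If all eigenvalues of a real matrix $H$ have positive real parts, then $H^T\bar P+\bar PH=I$ has a unique solution $\bar P$, and it is symmetric positive definite.

**(F2)** *Variation of constants and the Itô isometry* (Karatzas and Shreve, 1991, Sections 3.2 and 5.6). Let $A(t)$ and $G(t)$ be deterministic piecewise continuous matrices, let $w$ be a standard Brownian motion, and let $\Phi(t,s)$ be the transition matrix of $\dot\xi=A(t)\xi$. The solution of $d\xi=A\xi\,dt+G\,dw$ is

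$$
\xi(t)=\Phi(t,t_0)\xi(t_0)+\int_{t_0}^t\Phi(t,s)G(s)\,dw(s).
$$

The stochastic integral has mean zero, and its squared norm has expectation $\int_{t_0}^t\|\Phi(t,s)G(s)\|^2ds$.

A time-varying topology is described by finitely many digraphs $\mathcal G_p$, $p\in\mathcal P$, with matrices $H_p$, and a deterministic switching signal $\sigma:[t_0,\infty)\to\mathcal P$. The signal is piecewise constant, with finitely many switches in each bounded interval. This includes the signals with a dwell time considered by Hu and Feng.

### 2.2 Leader-following problem

The followers and the leader move according to

$$
\dot x_i=u_i\quad(1\le i\le n),\qquad \dot x_0=v_0=\alpha(t)\mathbf v_0,\qquad \dot{\mathbf v}_0=\mathbf a_0(t). \tag{2}
$$

We take scalar positions, since vector positions can be treated one coordinate at a time. The factorization $v_0=\alpha\mathbf v_0$ is the velocity decomposition of Hu and Feng. The followers know $\alpha$ and $\mathbf a_0$, but not the nominal velocity $\mathbf v_0$. The function $\alpha$ is continuous and, for some constant $\mu$,

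$$
0<\alpha(t)\le\mu,\qquad \int_{t_0}^\infty\alpha(s)\,ds=\infty,\qquad \int_{t_0}^\infty\alpha^2(s)\,ds<\infty. \tag{3}
$$

Follower $i$ observes

$$
z_{ij}(t)=a_{ij}(t)\big(x_i(t)-x_j(t)+\varrho_{ij}\omega_{ij}(t)\big),\qquad 0\le j\le n. \tag{4}
$$

Here $a_{ij}(t)$ are the weights of $\mathcal G_{\sigma(t)}$, the $\varrho_{ij}\ge0$ are constants, and the $\omega_{ij}$ are independent standard white noises. The initial states may be deterministic, or square integrable and independent of the noise. These assumptions are in force throughout.

Let $v_i$ be the estimate of $v_0$ held by follower $i$. The goal is **mean square tracking**:

$$
\lim_{t\to\infty}E\big[(x_i(t)-x_0(t))^2\big]=0,\qquad \lim_{t\to\infty}E\big[(v_i(t)-v_0(t))^2\big]=0,\qquad 1\le i\le n. \tag{5}
$$

## 3 Distributed control of the leader-follower system

The control scheme of Hu and Feng, with constants $k,\gamma>0$, is

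$$
u_i=-k\alpha\sum_{j=0}^n z_{ij}+\alpha\mathbf v_i,\qquad 
\dot{\mathbf v}_i=\mathbf a_0-\gamma k\alpha\sum_{j=0}^n z_{ij},\qquad v_i=\alpha\mathbf v_i. \tag{6}
$$

Put $\bar x=col(x_1,\dots,x_n)-x_0\mathbf 1$, $\bar{\mathbf v}=col(\mathbf v_1,\dots,\mathbf v_n)-\mathbf v_0\mathbf 1$ and $\varepsilon=col(\bar x,\bar{\mathbf v})$. By (1), (2) and (4), the closed loop is the Itô equation

$$
d\varepsilon=\alpha F_\sigma\varepsilon\,dt+\alpha\Omega_\sigma\,dw,\qquad
F_p=\begin{pmatrix}-kH_p&I\\-\gamma kH_p&0\end{pmatrix},\qquad
\Omega_p=-k\begin{pmatrix}\Sigma_p\\ \gamma\Sigma_p\end{pmatrix}. \tag{7}
$$

Here $w$ is the standard Brownian motion corresponding to $\omega=(\omega_{ij})$. The constant matrix $\Sigma_p$ is defined by $(\Sigma_p\omega)_i=\sum_j a_{ij}\varrho_{ij}\omega_{ij}$, with the weights of $\mathcal G_p$.

The next lemma contains the convergence analysis for both kinds of topology.

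**Lemma 2.** *Suppose that a positive definite matrix $P$ and a number $\lambda$ satisfy*

$$
H_p^TP+PH_p\ge\lambda P\quad\text{for all }p\in\mathcal P,\qquad k\lambda>2\gamma. \tag{8}
$$

*Then the control (6) achieves mean square tracking.*

*Proof.* First consider the noise-free equation $\dot\varepsilon=\alpha F_\sigma\varepsilon$, and set

$$
y=\bar x-\bar{\mathbf v}/\gamma,\qquad V=|\bar x|_P^2+|y|_P^2 .
$$

The terms containing $H_\sigma$ cancel in $\dot y$, so

$$
\dot y=\alpha\bar{\mathbf v}=\gamma\alpha(\bar x-y),\qquad \dot{\bar x}=\dot y-k\alpha H_\sigma\bar x .
$$

Hence, between switching times,

$$
\begin{aligned}
\dot V&=2\gamma\alpha\,(\bar x+y)^TP(\bar x-y)-2k\alpha\,\bar x^TPH_\sigma\bar x\\
&\le 2\gamma\alpha\big(|\bar x|_P^2-|y|_P^2\big)-k\lambda\alpha\,|\bar x|_P^2\\
&\le -c\,\alpha V,
\end{aligned} \tag{9}
$$

where $c=\min\{k\lambda-2\gamma,\,2\gamma\}>0$. Since $V$ is a fixed positive definite quadratic form in $\varepsilon$, integrating (9) shows that, for some constant $C$, the transition matrix satisfies

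$$
\|\Phi(t,s)\|^2\le C\phi(t,s),\qquad \phi(t,s):=\exp\Big(-c\int_s^t\alpha(r)\,dr\Big),\qquad t\ge s\ge t_0 .
$$

Now apply (F2) to (7), together with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$:

$$
E\|\varepsilon(t)\|^2\le 2C\phi(t,t_0)\,E\|\varepsilon(t_0)\|^2+2C\max_{p\in\mathcal P}\|\Omega_p\|^2\int_{t_0}^t\alpha^2(s)\phi(t,s)\,ds. \tag{10}
$$

By (3), we have $\phi\le1$, and $\phi(t,s)\to0$ as $t\to\infty$ for each fixed $s$. So the first term tends to zero. The second tends to zero by dominated convergence, with the integrable majorant $\alpha^2$. Finally, $|v_i-v_0|\le\mu|\mathbf v_i-\mathbf v_0|$, and (5) follows. ∎

Hu and Feng take $0<\gamma<1$ and specify the gain $k$ within their proofs. To recover their ranges of $k$ we only need

$$
2\gamma\le\frac1{2\gamma(1-\gamma^2)}\qquad(0<\gamma<1), \tag{11}
$$

which holds because $1-4\gamma^2(1-\gamma^2)=(1-2\gamma^2)^2$.

### 3.1 Time-invariant topology

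**Theorem 1.** *Let the digraph $\mathcal G$ be fixed, with vertex $0$ globally reachable, and let $\bar P$ solve $H^T\bar P+\bar PH=I$. If $\gamma>0$ and $k>2\gamma\lambda_{\max}(\bar P)$, then the control (6) achieves mean square tracking. In particular, it does so under the condition of Hu and Feng,*

$$
0<\gamma<1,\qquad k>\frac{\lambda_{\max}(\bar P)}{2\gamma(1-\gamma^2)} .
$$

*Proof.* By Lemma 1 and (F1), $\bar P$ exists and is positive definite. Since $I\ge\bar P/\lambda_{\max}(\bar P)$, Lemma 2 applies with $P=\bar P$ and $\lambda=1/\lambda_{\max}(\bar P)$. The last assertion follows from (11). ∎

**Remark 1.** The factor $\phi(t,s)$ in (10) must be kept. At the corresponding step, the arXiv version of Hu and Feng's paper drops it and asserts that $\int_{t_0}^t\alpha^2(s)\,ds\to0$, although this integral increases to a positive limit. The slip does not affect their theorem. Shang (2009) evaluates the same kind of limit correctly by splitting the integral.

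### 3.2 Time-varying topology

**Theorem 2.** *Suppose that, for every $p\in\mathcal P$, vertex $0$ is globally reachable in $\mathcal G_p$ and $\mathcal G_p^f$ is balanced. Then $\bar\lambda=\min_{p\in\mathcal P}\lambda_{\min}(H_p+H_p^T)$ is positive. If $\gamma>0$ and $k>2\gamma/\bar\lambda$, then the control (6) achieves mean square tracking for every switching signal as in Section 2.1. In particular, it does so under the condition of Hu and Feng,*

$$
0<\gamma<1,\qquad k>\frac1{2\gamma(1-\gamma^2)\bar\lambda}.
$$

*Proof.* Lemma 1 and the finiteness of $\mathcal P$ give $\bar\lambda>0$. Apply Lemma 2 with $P=I$ and $\lambda=\bar\lambda$, and use (11) for the last assertion. ∎

**Remark 2.** In the original coordinates,

$$
\gamma^2V=2\gamma^2|\bar x|_P^2-2\gamma\,\bar x^TP\bar{\mathbf v}+|\bar{\mathbf v}|_P^2 .
$$

The form used by Hong, Hu and Gao, by Hu and Feng, and by Shang has the coefficient $1$ in place of $2\gamma^2$. The choice $2\gamma^2$ is what makes the mixed terms in $\bar x$ and $y$ vanish in (9). It also removes the restriction $\gamma<1$ and lowers the gain threshold by the factor $4\gamma^2(1-\gamma^2)$ when $\gamma<1$. At $\gamma=1/\sqrt2$ the two forms and the two thresholds coincide.

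## 4 Examples

The first example is the one simulated by Hu and Feng. It has $\alpha(t)=1/(t+1)$, $\gamma=0.8$ and $k=6$, and it switches between

$$
H_1=\begin{pmatrix}2&-1&0\\-1&1&0\\0&-1&1\end{pmatrix},\qquad
H_2=\begin{pmatrix}2&-1&0\\-1&1&0\\0&0&1\end{pmatrix}.
$$

The first follower subgraph is not balanced, but Lemma 2 applies directly. The leading principal minors of $H_p+H_p^T-0.3I$ are $3.7,\ 2.29,\ 0.193$ for $p=1$ and $3.7,\ 2.29,\ 3.893$ for $p=2$. Thus (8) holds with $P=I$ and $\lambda=0.3$, since $k\lambda=1.8>1.6=2\gamma$. This proves the convergence seen in their simulation.

The second example shows that some lower bound on $k$ is necessary in both theorems. Let three followers form a directed cycle, let each also measure the leader, and take unit weights. The follower subgraph is balanced, and $H\zeta=\nu\zeta$ for some $\zeta\neq0$ and the nonreal number $\nu=2-e^{2\pi\mathrm i/3}$. Each root $s$ of

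$$
s^2+k\nu s+\gamma k\nu=0
$$

is an eigenvalue of $F$, with eigenvector $col(\zeta,(s+k\nu)\zeta)$. For fixed $\gamma$ and $k\to0$, the roots are $\pm\sqrt{-\gamma k\nu}+O(k)$. As $\nu$ is not real, one of them has positive real part for small $k$. By (F2),

$$
E\varepsilon(t)=\exp\Big(F\int_{t_0}^t\alpha(r)\,dr\Big)E\varepsilon(t_0).
$$

For at least one of the real and imaginary parts of the unstable eigenvector, taken as $\varepsilon(t_0)$, the mean $E\bar x(t)$ is therefore unbounded. Hence (5) fails.

## 5 Conclusions

We have proved the mean square tracking theorems of Hu and Feng, for a globally reachable leader and a fixed or balanced switching digraph, under gain conditions that include theirs. Both cases follow from the energy estimate (9) and the Itô isometry. For unbalanced switching digraphs, the argument applies whenever a common matrix $P$ satisfying (8) exists. It gives no conclusion when there is no such matrix.
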